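# The dependence correction for truncated sequential FDR control with i.i.d. reports: normal, Poisson, and Bernoulli streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankin and Bartroff control the false discovery rate (FDR) of a truncated sequential step down procedure on $J$ dependent streams by dividing the Benjamini–Hochberg step values by about $\log J$. We ask how far this correction can be reduced when the $J$-vectors of observations are i.i.d. in time but have an arbitrary copula. We use exactly calibrated likelihood ratio statistics for a fixed pair of hypotheses, truncated at $N$ observations. For normal streams with $2\le N\le(\log J)^{1/10}$, we construct a copula showing that the best constant $D$ for which $\mathrm{FDR}\le Da$ at every nominal level $a$ is still $(1+o(1))\log J$. For Poisson streams in the same range it is $(1+o(1))\log J/\log(N^{-1}\log J)$. Bernoulli streams behave differently: for every $N$ and every copula, the FDR is $O(a\log(e/a)(\log\log J)^4)$. The maximal inequality behind this result also gives an $O(a\log(e/a)(\log\log J)^3)$ bound for the ordinary Benjamini–Hochberg procedure with one-sided exact binomial tests of a common null probability on i.i.d. binary vectors.

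## 1 Introduction

A procedure built on the Benjamini–Hochberg (1995, hereafter BH) step values $ak/J$, $k=1,\dots,J$, can have FDR well above its nominal level $a$ when the $J$ tests are dependent. For the step up procedure the worst inflation is $\sum_{k\le J}1/k$ (Benjamini and Yekutieli, 2001; Guo and Rao, 2008). Guo and Rao gave a smaller constant for step down procedures, and Hankin and Bartroff (2024) carried it over to sequential data. With the BH step values this constant is still $(1+o(1))\log J$.

The classical worst case examples choose the joint law of the $p$-values freely, and sequential data need not allow that. In Hankin and Bartroff's simulations the observations arrive as i.i.d. $J$-vectors, which we call *reports*, with Bernoulli or Poisson marginals. Dependence then acts only within a report, while each statistic adds up several independent reports. This paper asks whether that structure alone, with no assumption on the copula, removes the logarithm.

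Earlier work answers the question in two situations. Likelihood ratios of i.i.d. reports are martingales in a common filtration, so conservative likelihood ratio boundaries need no correction (Wang and Ramdas, 2022; Wang, Dandapanthula and Ramdas, 2025). For their running maxima, Tavyrikov, Goeman and de Heide (2026) bound the correction to Simes' test by $(1+o(1))\log\log J$. These results do not cover the exactly calibrated boundaries of a truncated test, which can be far lower than the martingale boundaries. In the other situation the null statistics are jointly normal, and Wei (2026) proves that BH has FDR $O(a\log(1/a))$. That proof uses the geometry of Gaussian measure.

We add two results. First, for normal marginals, independence of the reports gives no first-order improvement, even when their number grows like a power of $\log J$. The same construction determines the best constant for Poisson marginals, which is smaller by a factor of order $\log\log J$. Second, for Bernoulli marginals the dependence on $J$ drops to a power of $\log\log J$, at every truncation point.

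Section 2 gives the set up. Section 3 treats normal and Poisson streams, Section 4 treats Bernoulli streams, and Section 5 concludes. Table 1 lists the results, and the proofs are in the Appendix.

**Table 1.** Inflation $\mathrm{FDR}/a$ with i.i.d. reports and an arbitrary copula.

| Streams | Sampling | Inflation | Theorem |
|---|---|---|---|
| Normal | $2\le N\le(\log J)^{1/10}$ | supremum $\sim\log J$ | 3.1 |
| Poisson | $2\le N\le(\log J)^{1/10}$ | supremum $\sim\log J/\log(N^{-1}\log J)$ | 3.1 |
| Bernoulli | $G$ fixed looks | $O(G\log(e/a)(\log\log J)^3)$ | 4.2 |
| Bernoulli | likelihood ratio, any $N$ | $O(\log(e/a)(\log\log J)^4)$ | 4.3 |

## 2 Set up

### 2.1 Data streams and hypotheses

The $n$th report is $X_n=(X_n^{(1)},\dots,X_n^{(J)})$. We assume throughout that $X_1,X_2,\dots$ are i.i.d. The dependence between the coordinates of a report is unrestricted.

Stream $j$ tests whether the density of $X_n^{(j)}$ is $f_0$ or $f_1$. This pair is common to all streams, does not change with $J$, and is one of the following:

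- normal with variance 1 and means $0<\mu$;
- Poisson with means $0<\lambda_0<\lambda_1$;
- Bernoulli with means $0<p_0<p_1<1$.

We write $\mathbb P_0,\mathbb P_1$ for the two laws of a single stream. If $R$ hypotheses are rejected and $V$ of them are true, then $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

### 2.2 Test statistics and critical values

Let $S_n^{(j)}=X_1^{(j)}+\dots+X_n^{(j)}$. The log-likelihood ratio $\Lambda^{(j)}(n)$ is a positive multiple of $S_n^{(j)}-\kappa n$ for a constant $\kappa>0$. For a truncation point $N$, define

$$
\pi(b)=\mathbb P_0\Big(\max_{1\le n\le N}\Lambda(n)\ge b\Big),\qquad P_j(n)=\pi(\Lambda^{(j)}(n)),\qquad P_j=\min_{n\le N}P_j(n).
$$

Each $P_j$ is a valid $p$-value. Given $a\in(0,1)$, *exact calibration* means that stream $j$ is beyond the $k$th critical value at time $n$ precisely when $P_j(n)\le ak/J$. These are the least conservative critical values allowed in Section 4.1 of Hankin and Bartroff (2024), and the ones that Monte Carlo calibration approximates.

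### 2.3 The rejective sequential step down procedure

At each time $n=1,\dots,N$, consider the active stream with the smallest $P_j(n)$. If $k$ rejections have been made and $P_j(n)\le a(k+1)/J$, reject that hypothesis, drop the stream, and repeat. Otherwise move to the next time. Hypotheses still active after time $N$ are accepted. Let $\tau_j$ be the time at which stream $j$ stops.

We use two properties of this procedure.

* **(P1)** For $k\le R$, each of the first $k$ rejected streams has $P_j(\tau_j)\le ak/J$.
* **(P2)** Every stream with $P_j(N)\le a(R+1)/J$ is rejected.

By (P1) and validity of the $P_j$,

$$
\mathrm{FDR}\le\frac aJ\sum_{j\text{ null}}\mathbb E\,\frac{\mathbf 1\{P_j\le a\}}{P_j\vee(a/J)}\le a(1+\log J). \tag{1}
$$

For long horizons the logarithm is unnecessary. The following is a routine consequence of the argument of Wang and Ramdas (2022). Put $I_1=\mathbb E_1\Lambda(1)$.

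**Proposition 2.1.** *In each of the three families there is $C=C(f_0,f_1)$ such that $\mathrm{FDR}\le Ca$ whenever $NI_1\ge\log(J/a)$.*

The remaining case is that of a truncation point too early for a typical false null to reach the Bonferroni boundary.

## 3 Normal and Poisson streams

Let $\mathrm{FDR}^*(J,N,a)$ be the supremum of the FDR over all assignments of $f_0$ or $f_1$ to the streams and all report distributions with those marginals. Define

$$
D^*(J,N)=\sup_{0<a<1}\frac{\mathrm{FDR}^*(J,N,a)}a,\qquad
K=\begin{cases}\log J&\text{(normal)},\\[2pt] \log J/\log(N^{-1}\log J)&\text{(Poisson)}.\end{cases}
$$

**Theorem 3.1.** *Fix a normal or Poisson pair $f_0,f_1$, and let $J\to\infty$ with $2\le N\le(\log J)^{1/10}$. Then $D^*(J,N)=(1+o(1))K$. Moreover, for each fixed $z>0$,*

$$
\frac z{(1+\sqrt z)^2}-o(1)\le \mathrm{FDR}^*(J,N,z/K)\le z+o(1). \tag{2}
$$

Thus Hankin and Bartroff's constant is asymptotically exact for normal streams in this range. For a fixed target $q\in(0,1)$, (2) shows that the choice $a=q/(cK)$ fails to control the FDR at $q$ for large $J$ whenever $0<c<(1-\sqrt q)^2$. The proof also applies with a single look at time $N$. Hence joint normality in Wei's theorem cannot be replaced by normal marginals and averaging over this many reports.

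The difficulty is that the reports must jointly select a random level at which many null sums accumulate, although they share no randomness. We let each report carry many randomly labelled *offers* of a large value. A stream can take one offer from every report only if the labels are pairwise consistent, a device reminiscent of the consistency checks in verifiable secret sharing (Ben-Or, Goldwasser and Wigderson, 1988). The numbers of labels are tuned so that consistent tuples are rare, and so that each one inflates the null tail count by the same factor. False null streams use the same tuples to lead the step down procedure to that level.

## 4 Bernoulli streams

### 4.1 A maximal inequality

**Theorem 4.1.** *Let $X_1,\dots,X_n$ be i.i.d. vectors in $\{0,1\}^m$ whose coordinates all have mean $p\in(0,1)$. Let $F_t$ be the fraction of coordinates of $X_1+\dots+X_n$ that are at least $t$. Put $\bar\gamma_t=\mathbb EF_t$ and $\sigma^2=np(1-p)$. There is an absolute constant $C$ such that the following hold for all $U>0$.*

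1. *If $Z\ge\sigma\vee1$, then*
$$
\mathbb P\Big(\max_{t\le n,\ Z\le t-np<2Z}\frac{F_t}{\bar\gamma_t}\ge U\Big)\le\frac CU\log^2\Big(2+\frac{Z^2}{\sigma^2+Z}\Big).
$$
2. *If $0<\delta\le1/16$, then*
$$
\mathbb P\Big(\max_t\frac{F_t}{\bar\gamma_t\vee\delta}\ge U\Big)\le\frac CU\big(\log\log(1/\delta)\big)^3.
$$

This is a weak type $(1,1)$ inequality with logarithmic loss. Symmetry alone does not usually give weak type bounds. They fail for iterates of general self-adjoint Markov operators (Ornstein, 1968), and spherical means on the hypercube lose at least order $\sqrt n$ (Krause, 2013). Our proof uses an exchangeable pair as in Stein (1986) and a logarithmic energy estimate as in Moser (1964). An antisymmetric test function then controls oscillation in $t$.

### 4.2 FDR control

In the next two theorems $J\ge16$, and a null hypothesis is true when the stream's success probability is at most $p_0$. The other streams may have any larger success probabilities.

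**Theorem 4.2.** *Fix looks $n_1<\dots<n_G$ and integers $t_{gk}$ with $\mathbb P(\mathrm{Bin}(n_g,p_0)\ge t_{gk})\le ak/J$ for all $g,k$. Suppose a procedure rejects hypothesis $j$ only if $S^{(j)}_{n_g}\ge t_{gR}$ for some $g$. Then, for i.i.d. Bernoulli reports with any copula,*

$$
\mathrm{FDR}\le CG\,a\log(e/a)(\log\log J)^3,
$$

*where $C$ is an absolute constant.*

This covers group sequential step down and step up procedures. With $G=1$ it covers ordinary BH applied to one-sided exact binomial tests, uniformly in the sample size and in $p_0$.

**Theorem 4.3.** *For i.i.d. Bernoulli reports with any copula and any truncation point $N$, the procedure of Section 2.3 satisfies*

$$
\mathrm{FDR}\le C\,a\log(e/a)(\log\log J)^4,
$$

*where $C$ depends only on $p_0,p_1$.*

For a fixed target $q$, a correction factor of $(\log\log J)^{4+o(1)}$ therefore suffices. With the correction $\log J$, the worst case FDR tends to zero.

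## 5 Conclusion

With i.i.d. reports, the necessary correction depends on the marginal distribution, and it differs between the two families in Hankin and Bartroff's simulations. For short truncation, their constant can be improved by only a factor of order $\log\log J$ for Poisson streams, and not at all to first order for normal streams. For Bernoulli streams and a fixed FDR target, it can be improved exponentially.

These are statements about growth rates. The copula in Theorem 3.1 is artificial and needs very large $J$, and we have not computed the constants in Section 4. We do not know whether the factor $\log\log J$ can be removed for Bernoulli streams. The range of $N$ between $(\log J)^{1/10}$ and order $\log J$ also remains open for normal and Poisson streams.

# Appendix

Notation introduced within an appendix is local to it.

## A Proof of Theorem 3.1

### A.1 Tail estimates

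Fix $z>0$ and $\varepsilon\in(0,1/4)$, and put $a=z/K$. Estimates are for $J\to\infty$, uniformly in $N$ and in all indices. Constants may depend on $z,\varepsilon,f_0,f_1$.

Rescale so that $\Lambda(n)=S_n-\kappa n$. Put $L=\log J$ and $r=\lceil L^{1/10}\rceil\ge N$. Use the following notation, where $x_*$ is the large solution of $NI(x_*)=L$.

| | $I(x)$ | $\sigma(x)$ | $h(x)$ | $g$ | $\Delta$ |
|---|---|---|---|---|---|
| Normal | $x^2/2$ | $1$ | $x$ | $x_*^2$ | $1/r$ |
| Poisson | $x\log(x/\lambda_0)-x+\lambda_0$ | $\sqrt x$ | $1$ | $x_*$ | $r^3$ |

In both cases $I''=\sigma^{-2}$ and

$$
g\ge \frac{cr^9}{\log r},\qquad \frac{\Delta I'(\varepsilon x_*)}{r^3}\to\infty,\qquad N\int_{\varepsilon x_*}^{(1-\varepsilon)x_*}h(x)\,dx\sim(1-2\varepsilon)K. \tag{3}
$$

In the Poisson case, all observations and their sums below are integers.

Let $p(t)=\pi(t-\kappa N)$ and $k(t)=Jp(t)/a$. By (P2), a stream with $S_N\ge t$ is rejected if $R+1\ge k(t)$. For $\varepsilon x_*\le t/N\le3x_*$,

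$$
p(t)\sim\mathbb P_0(S_N\ge t)\sim\frac{f_0^{*N}(t)}{h(t/N)}=\exp\{-NI(t/N)+O(\log L)\}. \tag{4}
$$

The last two relations follow from Mills' ratio or Stirling's formula. For the first, crossing at a time $n<N$ requires $S_n\ge t-\kappa N$. By Chernoff's bound this has probability at most

$$
\exp\Big\{-(N-1)I\Big(\frac{t-\kappa N}{N-1}\Big)\Big\}\le e^{-NI(t/N)-cg}.
$$

Starting at $x_1=\lceil\varepsilon x_*\rceil$, set $\sigma_b=\sigma(x_b)$, $\ell_b=\sigma_b/r^3$ and $x_{b+1}=x_b+r^4\ell_b$. In the Poisson case round $\ell_b$ up to an integer, which changes it by a factor $1+o(1)$. Keep the *blocks* $[x_b,x_{b+1})$ that lie below $(1-\varepsilon)x_*$. Split each block into *cells* $u=1,\dots,r^4$ of length $\ell_b$.

If $\xi_1,\dots,\xi_N$ lie in block $b$ and have sum $t$, then

$$
\prod_nf_0(\xi_n)\sim c_b\,p(t)\,e^{-\chi(\xi)}, \tag{5}
$$

where

$$
c_b=\frac{h(x_b)\sqrt N}{(2\pi\sigma_b^2)^{(N-1)/2}},\qquad
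\chi(\xi)=\sum_n\frac{(\xi_n-t/N)^2}{2\sigma_b^2}=\sum_{n<n'}\frac{(\xi_n-\xi_{n'})^2}{2N\sigma_b^2}.
$$

For normal data this is (4) and the conditional normal density. For Poisson data, apply Stirling's formula to the conditional multinomial probability. The error in its logarithm is $O(Nr^3/\sqrt{x_b})=o(1)$.

### A.2 The copula

Put $H=K/\sqrt z$ and $A=\lceil e^{Nr^2}\rceil$. Define $Q_b$ by

$$
c_b(\ell_b/A)^NQ_b^{N(N-1)/2}=H. \tag{6}
$$

Then $A=Q_b^{(N-1)/2}e^{O(\log L)}$ and $r^2\le\log Q_b\le5r^2$.

Consider the complete graph on the cells of block $b$. Give the edge $\{u,u'\}$ a palette of

$$
Q_b(u,u')=\Big\lceil Q_b\exp\Big\{\frac{(u-u')^2\ell_b^2}{2N\sigma_b^2}\Big\}\Big\rceil
$$

colors. Each stream receives, once and for all, a coloring of the edges of every block.

Independently for each report, generate $A$ independent *offers* for every cell $(b,u)$. An offer consists of a value $\xi$, uniform in the cell, and an independent uniform coloring of the edges at $u$, called its *star*. A stream *matches* the offer if its own coloring agrees with the star. Whatever the stream's coloring, this has probability

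$$
\eta_{bu}=\prod_{u'\ne u}Q_b(u,u')^{-1}\in[e^{-6r^6},e^{-r^6/2}].
$$

For each block $b$ and each integer $0\le i\le x_*/\Delta$, create a group $(b,i)$ of $J'=\lfloor\varepsilon J/L^2\rfloor$ false nulls. There are at most $L^2$ groups. The remaining streams, at least $(1-\varepsilon)J$ of them, are true nulls. Define $\beta$ by

$$
J'\beta^NH=(1+\varepsilon)J/a,
$$

so that $\beta\le L^3$.

Using private randomization, each stream takes at most one offer in each report.

* A true null takes a matched offer of value $\xi$ in cell $(b,u)$ with probability $\ell_bf_0(\xi)/(A\eta_{bu})$. It then records $\xi$.
* A stream in group $(b,i)$ uses only block $b$. It takes a matched offer with probability $\beta\ell_bf_0(\xi+i\Delta)/(A\eta_{bu})$. It then records $\xi+(i+2)\Delta$.

Even if a stream matches every offer, these probabilities sum to at most $e^{-I(\varepsilon x_*)+O(r^6)}=o(1)$, so the rule is well defined.

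For a true null, the values recorded from offers have subdensity exactly $f_0$ on the union of the blocks. For a false null they have subdensity $\beta f_0(y-2\Delta)$ on a subinterval of $[\varepsilon x_*,3x_*]$. This is at most $f_1(y)$, because $f_1(y)/f_0(y-2\Delta)\ge e^{cy}$ there.

A stream that takes no offer draws from the normalized remainder of its prescribed density. True nulls make these draws independently. False nulls apply their remainder quantile functions to one shared uniform variable, drawn afresh for each report.

For every fixed choice of the streams' colorings, the reports are now i.i.d. with exactly the required marginals. We will bound the FDR averaged over independent uniform colorings. Some fixed choice then attains at least this average.

Let $\mathcal G$ be the event that:

- no two offers for the same cell, among the $N$ reports, have the same star; and
- all remainder quantiles of false nulls, in all $N$ reports, are at most $r$.

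There are $e^{O(r^3)}$ pairs of offers, and each false null remainder density is at most $2f_1$. Hence

$$
\mathbb P(\mathcal G^c)\le e^{O(r^3)-r^6/2}+2N\,\mathbb P_1(S_1>r)=o(1).
$$

### A.3 Cliques

A *clique* is a tuple of $N$ offers, one from each report, that lie in distinct cells $u_1,\dots,u_N$ of one block and whose stars agree on every shared edge. A given tuple with distinct cells is a clique with probability $1/\Pi$, where

$$
\Pi=\prod_{n<n'}Q_b(u_n,u_{n'})\sim Q_b^{N(N-1)/2}e^{\chi(\xi)}. \tag{7}
$$

Here we used that $\chi$ varies by $O(N/r^2)$ over a product of cells.

Let $Y$ be the number of cliques. By (6) and (7),

$$
\mathbb EY\sim\frac1H\sum_bc_b\int e^{-\chi(\xi)}\,d\xi,
$$

where the Lebesgue integral is over points of $[x_b,x_{b+1})^N$ with distinct cells.

For a fixed coordinate mean, $e^{-\chi}$ is an unnormalized $(N-1)$-dimensional normal density. Under it, all deviations from the mean are at most $\sigma_b\sqrt r$ in absolute value with probability $1-o(1)$. Some two coordinates are within $\ell_b$ of each other with probability $O(N^2/r^3)=o(1)$. The integral is therefore asymptotic to $\sqrt N(x_{b+1}-x_b)(2\pi\sigma_b^2)^{(N-1)/2}$. By (3),

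$$
\mathbb EY\to\omega:=(1-2\varepsilon)\sqrt z.
$$

Each tuple imposes at most one equality of colors per edge. Two such equalities on one edge are independent unless they involve the same two offers. Consequently, given that one tuple is a clique, the expected number of other cliques is at most

$$
\mathbb EY+\sum_{s=2}^{N-1}\binom Ns(r^4A)^{N-s}Q_b^{-\binom N2+\binom s2}
\le\mathbb EY+\sum_{s=2}^{N-1}\big(L^{O(1)}Q_b^{-s/2}\big)^{N-s}.
$$

Here $s$ counts shared offers, and the last sum is $o(1)$. The second moment inequality gives

$$
\mathbb P(Y>0)\ge\frac\omega{1+\omega}-o(1). \tag{8}
$$

### A.4 The false discovery proportion

Condition on all offers and shared uniforms, and suppose that $\mathcal G$ holds and $Y>0$. The streams are then independent, so any count of streams with a specified individual property has variance at most its mean.

**Streams that follow a clique.** Say that a stream *follows* a clique if it takes all $N$ of its offers. A uniform coloring matches all of them with probability $\Pi\prod_n\eta_{bu_n}$. By (5)–(7), a true null follows a clique with sum $t$ with probability

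$$
\Pi\prod_n\frac{\ell_bf_0(\xi_n)}A\sim Hp(t). \tag{9}
$$

Let $m_i$ be the expected number of its followers in group $(b,i)$, and put $k_i=k(t+iN\Delta)$. The choice of $\beta$ gives $m_0\sim(1+\varepsilon)k_0$. Since $I''$ is nonincreasing,

$$
\sum_nI(\xi_n+i\Delta)=NI(t/N+i\Delta)+O(Nr^2).
$$

Thus $m_i=k_ie^{O(Nr^2)}$ by (4). On the other hand, $k_{i+1}\le k_ie^{-Nr^3}$ by (3) and (4). It follows that

$$
m_i\ge e^rk_{i+1},\qquad \sum_{i\ge1}m_i=o(k_0). \tag{10}
$$

The location of the blocks also gives

$$
J^{\varepsilon-o(1)}\le k_0\le J^{1-\varepsilon^2+o(1)}. \tag{11}
$$

**The procedure reaches every clique.** Take the clique with the smallest sum. Let $i^*$ be the least $i\ge0$ with $k_{i+2}\le1$. By (4), $i^*\le x_*/\Delta$.

By (10), (11) and Chebyshev's inequality, with conditional probability $1-o(1)$ group $(b,0)$ has at least $k_0$ followers, and group $(b,i)$ has at least $k_{i+1}$ followers for every $1\le i\le i^*$.

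Followers in group $(b,i)$ have sum $t+(i+2)N\Delta$, so they are rejected if $R+1\ge k_{i+2}$. This holds for $i=i^*$. Downward induction on $i$ now gives $R\ge k_0$. Hence every true null that follows any clique is rejected.

Let $k^*$ be the sum of $k(t)$ over all cliques. By (9) and $aH=\sqrt z$, with conditional probability $1-o(1)$,

$$
V\ge(1-\varepsilon-o(1))\sqrt z\,k^*. \tag{12}
$$

On $\mathcal G$, a false null that takes $N$ offers must follow a clique. By (10), with conditional probability $1-o(1)$ there are at most $(1+\varepsilon+o(1))k^*$ such streams.

**False nulls that take some but not all offers.** Consider the class of streams in group $(b,i)$ that take exactly $s$ offers, where $1\le s\le N-1$. Put $v=x_b+i\Delta$. The expected size of this class is at most

$$
J2^Ne^{-sI(v)+O(r^7)}.
$$

On $\mathcal G$ its members have $\max_n\Lambda(n)\le sv+O(N\Delta+Nr\sigma(x_*))$. Bounding $\pi$ below by the tail probability at time $N$ shows that they satisfy

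$$
P_j\ge\exp\{-NI(sv/N)-o(g)\}.
$$

The difference of the exponents is

$$
sI(v)-NI(sv/N)=
\begin{cases}s(N-s)v^2/(2N)&\text{(normal)},\\ sv\log(N/s)-(N-s)\lambda_0&\text{(Poisson)},\end{cases}
$$

which is at least $cg$. Also $r^7=o(g)$, and there are at most $L^3$ classes.

By Markov's inequality, with probability $1-o(1)$ every class has size at most $Je^{-cg/2}$ times its lower bound on $P_j$. On that event, simultaneously for all $k$, these classes contain at most $L^3e^{-cg/2}k=o(k)$ streams with $P_j\le ak/J$. By (P1), they contribute $o(R)$ rejections.

**False nulls that take no offer.** On $\mathcal G$ these have $P_j\ge e^{-O(r^3)}=J^{-o(1)}$. Put $k^\circ=\lceil J^{1-\varepsilon^2/2}\rceil$ and count, now unconditionally, the streams with $P_j\le ak^\circ/J$.

- None is a false null taking no offer, on $\mathcal G$.
- The expected number of true nulls is at most $ak^\circ=o(k^\circ)$.
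- The other false nulls number $o(k^\circ)$ in probability, by the preceding bounds, (11), and $\mathbb EY=O(1)$.

By (P1), $R<k^\circ$ with probability $1-o(1)$. Then no false null taking no offer is rejected.

Altogether, on $\{Y>0\}$ and outside an event of probability $o(1)$, we have (12) and

$$
R-V\le(1+\varepsilon+o(1))k^*+o(R).
$$

With (8), this gives

$$
\liminf\mathrm{FDR}^*\ge\frac\omega{1+\omega}\cdot\frac{(1-\varepsilon)\sqrt z}{(1-\varepsilon)\sqrt z+1+\varepsilon}.
$$

Letting $\varepsilon\downarrow0$ proves the lower bound in (2). Letting $z\downarrow0$ then gives $\liminf D^*/K\ge1$.

### A.5 The upper bounds

The normal case is (1). For the Poisson case, let $a\in(0,1)$ be arbitrary. Write $\bar F(t)=\mathbb P_0(S_N\ge t)$, and split the expectation in (1) according to the value of

$$
T=\lceil\max_n\Lambda(n)+\kappa N\rceil.
$$

Note that $P_j\ge\bar F(T)$. By validity of $P_j$, the event $T<\sqrt L$ contributes at most $1+\log(1/\bar F(\sqrt L))=o(K)$.

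Uniformly over integers $t\ge\sqrt L$, comparison of Poisson probabilities gives

$$
\mathbb P_0(T=t)\le\bar F(t)+\mathbb P_0(S_{N-1}\ge t-1-\kappa N)\le\bar F(t)\big(1+e^{-t/N+O(N\log t)}\big),
$$

and the last factor is $1+o(1)$. Such a $t$ therefore contributes at most

$$
(1+o(1))\min\{1,J\bar F(t)/a\}\,\mathbf 1\{\bar F(t)\le a\}.
$$

Since $\bar F(t+1)/\bar F(t)\le N\lambda_0/(t+1)$, the total is at most

$$
(1+o(1))\sum_{l\ge0}\min\{1,J(N\lambda_0)^l/l!\}=(1+o(1))K.
$$

Thus $D^*\le(1+o(1))K$, which also gives the upper bound in (2). ∎

## B Proof of Theorem 4.1

Here $\lesssim$ hides an absolute constant, and unrestricted sums run over $\mathbb Z$. For Part 1 put $w=1+\sigma^2/Z$. Then $1\le w\le2Z$ and $Z/w=Z^2/(\sigma^2+Z)$.

### B.1 A resampling identity

Let $X$ be the sample, and obtain $X'$ by replacing a uniformly chosen report with an independent copy. For a function $\phi$ of the sample write $\phi'=\phi(X')$, and define

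$$
\mathcal A\phi=\frac nZ\mathbb E(\phi'-\phi\mid X),\qquad
\mathcal D(\phi,\psi)=\frac n{2Z}\mathbb E(\phi'-\phi)(\psi'-\psi).
$$

The pair $(X,X')$ is exchangeable, so $\mathbb E(\phi\,\mathcal A\psi)=-\mathcal D(\phi,\psi)$. In particular, $\mathcal A$ is self-adjoint.

Let $\gamma_t$ be the binomial probability mass function. Put $e_t=(F_t-F_{t+1})/\gamma_t$ for $0\le t\le n$ and $e_t=0$ otherwise. Then $e_t\ge0$ and $\mathbb Ee_t\le1$.

Given $X$, a coordinate with sum $t$ moves down with probability $(t/n)(1-p)$ and up with probability $(1-t/n)p$, whatever the copula. This is the step that needs binary data. Detailed balance for $\gamma$ gives, for $0\le t\le n$,

$$
\mathcal Ae_t=(\mathcal Te)_t:=d_t(e_{t-1}-e_t)+b_t(e_{t+1}-e_t),\qquad d_t=\frac{t(1-p)}Z,\quad b_t=\frac{(n-t)p}Z. \tag{13}
$$

We need (13) only where $Z/2\le t-np\le3Z$. Outside this real interval, redefine $d_t,b_t$ to be their values at the nearest endpoint. Then

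$$
v_t:=d_t-b_t\in[1/2,3],\qquad |d_t|+|b_t|\lesssim w.
$$

Both coefficient sequences have increments at most $1/Z$ in absolute value and total variation $O(1)$.

### B.2 Smoothing

Let $\nu=c/w$, where $c\in(0,1/10)$ will be chosen in B.3. Until then, implied constants do not depend on $c$.

Let $\omega$ be the convolution of two probability sequences on $\mathbb Z$. The first is proportional to $(1+\nu|k|)^{-3}$. The second is proportional to $|\hat\theta(k)|^2$, where $\theta\ge0$ is a fixed nonzero smooth function supported in $[-\pi/4,\pi/4]$. Then

$$
\omega_{k+l}\le(1+\nu|l|)^3\omega_k,\qquad\sum_k|k|\omega_k\lesssim\nu^{-1},\qquad\omega_k\gtrsim\nu(1+\nu|k|)^{-3}. \tag{14}
$$

The Fourier transform of $\omega$ on $[-\pi,\pi]$ is supported in $[-\pi/2,\pi/2]$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[1,2]$ and is supported in $[1/2,3]$. Set

$$
\chi_s=\chi((s-np)/Z),\qquad M_t=\sum_s\omega_{t-s}\chi_se_s.
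$$

Then $\mathbb EM_t\le1$ and $\sum_t\mathbb EM_t\lesssim Z$. We claim that

$$
\sum_t\mathbb E|\mathcal AM_t-(\mathcal TM)_t|\lesssim1. \tag{15}
$$

On the support of $\chi_s$, identity (13) can fail only at $s=n+1$. The error there is $d_{n+1}e_n$, and $d_{n+1}\le3$ whenever $\chi_{n+1}\ne0$. Apart from this error, the coefficient of $e_s$ in $\mathcal AM_t-(\mathcal TM)_t$ is

$$
\begin{aligned}
&[(\chi d)_{s+1}-\chi_sd_t](\omega_{t-s-1}-\omega_{t-s})+[(\chi b)_{s-1}-\chi_sb_t](\omega_{t-s+1}-\omega_{t-s})\\
&\qquad+[(\chi d)_{s+1}-(\chi d)_s+(\chi b)_{s-1}-(\chi b)_s]\,\omega_{t-s}.
\end{aligned}
$$

The first two square brackets are $O((w+|t-s|)/Z)$. The third is a second difference of $\chi b$ plus a first difference of $\chi v$, so it is $O(w/Z^2+1/Z)=O(1/Z)$. By (14), the absolute values of the coefficients sum over $t$ to $O(1/Z)$. Only $O(Z)$ values of $s$ contribute, which proves (15).

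### B.3 The energy estimate

Define

$$
x_t=1+M_t/U,\qquad y_t=\log x_t,\qquad g_t=y_t-y_{t-1},\qquad T=\sum_t\mathbb Eg_t^2,\qquad B=wT+1/U.
$$

By (14), $x_{t+l}\le(1+\nu|l|)^3x_t$ and $|g_t|\lesssim\nu\min(1,M_t/U)$. In particular $T<\infty$. Also $\mathbb Ey_t\le1/U$ and $\sum_t\mathbb Ey_t\lesssim Z/U$.

Let

$$
\Gamma_t=\frac nZ\mathbb E\big(e^{y_t'-y_t}-1-(y_t'-y_t)\mid X\big)\ge0.
$$

Then $\mathcal Ax_t/x_t=\mathcal Ay_t+\Gamma_t$, while $(\mathcal Tx)_t/x_t=-d_tg_t+b_tg_{t+1}+O(wg_t^2+wg_{t+1}^2)$. So (15) gives

$$
\mathcal Ay_t=-d_tg_t+b_tg_{t+1}-\Gamma_t+\rho_t,\qquad\sum_t\mathbb E|\rho_t|\lesssim B. \tag{16}
$$

Put $W_t=d_ty_t-b_ty_{t+1}$. Then

$$
-d_tg_t+b_tg_{t+1}=W_{t-1}-W_t+(d_t-d_{t-1})y_{t-1}-(b_t-b_{t-1})y_t. \tag{17}
$$

The last two terms have total expected absolute value $O(1/U)$. Taking expectations in (16) and summing over $t$ therefore gives $\sum_t\mathbb E\Gamma_t\lesssim B$. By exchangeability, $\mathbb E\Gamma_t=(n/Z)\mathbb E(\cosh(y_t'-y_t)-1)$. Hence

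$$
\sum_t\mathcal D(y_t,y_t)\le\sum_t\mathbb E\Gamma_t\lesssim B. \tag{18}
$$

Now multiply (16) by $y_{t+1}-y_{t-1}=g_t+g_{t+1}$, which is $O(\nu)$. Take expectations and sum over $t$. The left side vanishes because $\mathcal A$ is self-adjoint. On the right side,

$$
(g_t+g_{t+1})(d_tg_t-b_tg_{t+1})=\frac{v_t}2(g_t+g_{t+1})^2+\frac{d_t+b_t}2(g_t^2-g_{t+1}^2).
$$

By summation by parts, the last term contributes $O(\sup_t\mathbb Eg_t^2)=O(\nu^2/U)$. Therefore

$$
\sum_t\mathbb E(g_t+g_{t+1})^2\lesssim\nu B. \tag{19}
$$

The multiplier $1+e^{i\xi}$ does not vanish on $[-\pi/2,\pi/2]$, which contains the Fourier support of $M$. Extend its reciprocal from that interval to a smooth periodic function. This gives a fixed rapidly decreasing sequence $h_l$ with

$$
x_t-x_{t-1}=\sum_lh_l(x_{t-l+1}-x_{t-l-1}).
$$

Dividing by $x_t$ yields

$$
|g_t|\lesssim\sum_l|h_l|(1+|l|)^3|g_{t-l}+g_{t-l+1}|.
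$$

Young's inequality and (19) give $T\lesssim\nu B=cT+\nu/U$. Fix $c$ small enough to absorb the first term. Then

$$
wT\le B\lesssim1/U. \tag{20}
$$

### B.4 Increments and chaining

Put $z_t=v_ty_t=W_t+b_tg_{t+1}$. By (16)–(18) and (20), there are variables $\zeta_s$ with $\sum_s\mathbb E|\zeta_s|\lesssim1/U$ such that, for every integer $l\ge1$,

$$
z_{t+l}-z_t=\sum_{s=t+1}^{t+l}(\zeta_s-\mathcal Ay_s)+b_{t+l}g_{t+l+1}-b_tg_{t+1}.
$$

Let $\phi_t$ be $z_{t+l}-z_t$ clipped to $[-1,1]$. Multiplying by $\phi_t$ and taking expectations gives

$$
\mathbb E\phi_t^2\le\sum_{s=t+1}^{t+l}\big(\mathbb E|\zeta_s|+\mathcal D(\phi_t,y_s)\big)+\tfrac12\mathbb E\phi_t^2+Cw^2\,\mathbb E(g_{t+l+1}^2+g_{t+1}^2).
$$

Clipping is 1-Lipschitz, so

$$
\mathcal D(\phi_t,y_s)\lesssim\mathcal D(y_t,y_t)+\mathcal D(y_{t+l},y_{t+l})+\mathcal D(y_s,y_s).
$$

Put $f_t=\min(z_t,1)$, so that $|f_{t+l}-f_t|\le|\phi_t|$. Summing over $t$ and using (18) and (20), we obtain

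$$
\sum_t\mathbb E(f_{t+l}-f_t)^2\lesssim l/U\qquad\text{for all }l\ge w. \tag{21}
$$

Let $l_k=2^k\lceil w\rceil$, and let $A_k(t)$ be the average of $f_s$ over $t\le s<t+l_k$. By Cauchy–Schwarz and (21),

$$
\mathbb E\sup_t|A_k(t)-A_{k+1}(t)|^2\le\frac1{l_k}\sum_s\mathbb E(f_{s+l_k}-f_s)^2\lesssim\frac1U.
$$

Once $l_k\ge Z$, we also have $\mathbb E\sup_tA_k(t)^2\le Z^{-1}\sum_s\mathbb Ef_s\lesssim1/U$. The triangle inequality in $L^2$ now gives

$$
\mathbb E\sup_tA_0(t)^2\lesssim U^{-1}\log^2(2+Z/w).
$$

If $M_t\ge U$, then $M_s\ge U/8$ for $t\le s<t+l_0$ by (14), so $A_0(t)\ge\frac12\log(9/8)$. Hence

$$
\mathbb P(\sup_tM_t\ge U)\lesssim U^{-1}\log^2(2+Z/w). \tag{22}
$$

### B.5 From smoothed counts to tails

For $np+Z\le s\le n$,

$$
\frac{\gamma_{s+1}}{\gamma_s}=\frac{(n-s)p}{(s+1)(1-p)}\le1-\frac1w.
$$

For $t$ in the range of Part 1, it follows that

$$
\sigma^2\gamma_t\le t(1-p)\gamma_t=\sum_{s\ge t}(s-np)\gamma_s\le(2Z+w)\bar\gamma_t.
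$$

Together with $\gamma_t\le\bar\gamma_t$, this gives $\gamma_t/\bar\gamma_t\lesssim1/w$. So for $s\ge t$,

$$
\gamma_s/\bar\gamma_t\lesssim w^{-1}e^{-(s-t)/w}\lesssim\omega_{t-s}.
$$

Let $t^*=\lceil np+2Z\rceil$. We conclude that

$$
F_t/\bar\gamma_t\lesssim M_t+F_{t^*}/\bar\gamma_{t^*},
$$

where the last term is absent if $t^*>n$ and has mean 1 otherwise. Part 1 follows from (22) and Markov's inequality.

For Part 2, divide the levels into three sets.

*Levels $t<np+(\sigma\vee1)$.* If $\sigma$ exceeds a large absolute constant, the Berry–Esseen theorem gives $\bar\gamma_t\ge0.1$. Otherwise, $\bar\gamma_t\ge1/2$ for $t\le np$, and Markov's inequality handles the boundedly many remaining levels.

*Levels with $\bar\gamma_t<\delta$.* Their ratios are dominated by the ratio at the first such level, which has mean at most 1.

*All other levels.* Use Part 1 with $Z=2^k(\sigma\vee1)$, $k\ge0$. If the corresponding range contains a level with $\bar\gamma_t\ge\delta$, Bernstein's inequality gives the second bound in

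$$
2^{k-1}\le Z^2/(\sigma^2+Z)\le2\log(1/\delta).
$$

So there are $O(\log\log(1/\delta))$ such ranges, and each contributes $O((\log\log(1/\delta))^2/U)$. ∎

## C Proofs of Proposition 2.1 and Theorems 4.2 and 4.3

**Proposition 2.1.** For $0\le b\le NI_1$, let $\tau$ be the first time that $\Lambda$ exceeds $b$. Then

$$
\mathbb P_1(\tau\le N)\ge\inf_n\mathbb P_1(\Lambda(n)>nI_1)>0.
$$

Lorden's (1970) inequality states that $\mathbb E_1(\Lambda(\tau)-b)\le\mathbb E_1\Lambda(1)^2/I_1$. A change of measure and Markov's inequality therefore give

$$
\pi(b)\ge\mathbb E_1(e^{-\Lambda(\tau)};\tau\le N)\ge ce^{-b}.
$$

For $b<0$ we have $\pi(b)\ge\pi(0)\ge c$. By (P1), a rejected stream with $\Lambda^{(j)}(\tau_j)\le NI_1$ thus satisfies

$$
\frac1R\le\frac{Ca}J\big(1+e^{\Lambda^{(j)}(\tau_j)}\big). \tag{23}
$$

The same bound is trivial when $\Lambda^{(j)}(\tau_j)\ge\log(J/a)$. So if $NI_1\ge\log(J/a)$, it holds for every rejected stream.

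For a true null, $e^{\Lambda^{(j)}}$ is a supermartingale in the filtration of the reports, and hence $\mathbb Ee^{\Lambda^{(j)}(\tau_j)}\le1$. Summing (23) over the true nulls finishes the proof. ∎

In the next two proofs we apply Theorem 4.1 to the true null streams. If their success probabilities are below $p_0$, first change zeros to ones independently so as to obtain dominating i.i.d. reports with means exactly $p_0$.

We also use the integration step of Su's (2018) FDR-linking argument. If $Y\ge0$ satisfies $\mathbb P(Y\ge U)\le\ell/U$ for all $U>0$, where $\ell\ge1$, then

$$
\mathbb E\min(1,sY)\le\ell s\log(e/s)\qquad(0<s\le1). \tag{24}
$$

**Theorem 4.2.** If $a<1/J$, the argument for (1), applied at each look, gives $\mathrm{FDR}\le Ga\log(e/a)$.

Otherwise, let $Y_g$ be the maximum in Part 2 of Theorem 4.1 for the true nulls at look $g$, with $\delta=J^{-2}\le a/J$. On $\{R\ge1\}$, at most $J\cdot Y_g\cdot aR/J$ true nulls reach $t_{gR}$ at that look. Hence

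$$
\mathrm{FDP}\le\sum_g\min(1,aY_g),
$$

and (24) finishes the proof. ∎

**Theorem 4.3.** Constants may now depend on $p_0,p_1$. By (1) and the proof of Proposition 2.1, we may assume $a\ge1/J$ and $NI_1\le2\log J$. By (23), rejected true nulls with $\Lambda^{(j)}(\tau_j)\le NI_1$ contribute $O(a)$ to the FDR.

Write $\Lambda(n)=\vartheta(S_n-\kappa n)$. Fix $b>NI_1$ and $n\le N$, and let $t$ be the least integer with $\vartheta(t-\kappa n)\ge b$. With $u=(N-n)I_1/\vartheta$, we have $t-u\ge np_1$.

The $\mathrm{Bin}(n,p_1)$ probabilities are nonincreasing on the integers at least $np_1$. A change of measure therefore gives

$$
\mathbb P_0(S_n\ge t)\le Ce^{-b}\,\mathbb P_1(S_n=t).
$$

The increments of $\Lambda$ are bounded, and $\mathbb P_1(\Lambda(N)-\Lambda(n)\ge(N-n)I_1)\ge c$. Consequently

$$
\pi(b)\ge ce^{-b}\,\mathbb P_1(\Lambda(N)\ge b)\ge c'e^{-b}\,\mathbb P_1(S_n\ge t-u)\ge c''e^{-b}(N-n+1)\,\mathbb P_1(S_n=t).
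$$

Combining the two displays,

$$
\mathbb P_0(\Lambda(n)\ge b)\le\frac{C\pi(b)}{N-n+1}\qquad\text{for all }b>NI_1. \tag{25}
$$

Let $Y_n=\max_{np_1\le t\le n}F_t/\bar\gamma_t$, computed from the true nulls at time $n$. For large $n$ these levels are covered by boundedly many ranges from Part 1 of Theorem 4.1. For bounded $n$, Markov's inequality suffices. In both cases,

$$
\mathbb P(Y_n\ge U)\le C\log^2(N+2)/U.
$$

Among the rejected true nulls with $\Lambda^{(j)}(\tau_j)>NI_1$, if there are any, let $b$ be the smallest stopped statistic. By (P1), $\pi(b)\le aR/J$. By (25), the number of these nulls is at most

$$
CaR\sum_{n\le N}\frac{Y_n}{N-n+1}.
$$

Applying (24) term by term,

$$
\mathrm{FDR}\le Ca+C\log^2(N+2)\sum_{i=1}^N\frac ai\log\frac{ei}a\le C'a\log(e/a)\log^4(N+2).
$$

Since $N\le2I_1^{-1}\log J$, the theorem follows. ∎
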